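# Gradient-free methods with reusable realizations for nonsmooth convex stochastic optimization: volume ratios determine the high-accuracy complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the mean of a random convex function over a convex body $Q\subset\mathbb R^n$. The realizations are $M$-Lipschitz in an arbitrary norm with unit ball $\mathcal B$. A method receives exact values of the realizations and may return to the same realization as often as it likes, but every value is counted. When the relative accuracy is below a fixed negative power of $n$, the minimax number of values needed for error $\varepsilon$ is, up to powers of $\ln n$,

$$\frac{M^2}{\varepsilon^2}\ \max_{1\le k\le n}\ \sup_{P}\ k\left(\frac{\operatorname{vol}PQ}{\operatorname{vol}P\mathcal B}\right)^{2/k},$$

where $P$ ranges over linear maps onto $\mathbb R^k$. The same method uses the smallest possible number of realizations, again up to logarithms. On the simplex the formula reduces to a discrepancy of the coordinate vectors.

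**Keywords:** gradient-free methods, stochastic optimization, oracle complexity, volume ratio numbers, multilevel Monte Carlo.

## 1. Introduction

Picture an engineer who tunes the settings $x\in Q$ of a stochastic simulator. A run with seed $\eta$ returns a loss $f(x;\eta)$, and the engineer wants the mean loss to be small. The loss is convex in $x$ and $M$-Lipschitz in a norm dictated by the application. This norm need not be related to the shape of $Q$. The simulator reports no derivatives, so the work consists in repeating three actions:

- choose the settings;
- choose a seed, either a new one or one used before;
- run the simulator and pay one unit.

How many runs should be spent on one seed? In which directions should the settings be varied? Which property of the set and the norm decides the total cost?

Gasnikov, Lagunovskaya, Usmanova and Fedorenko [1] asked how the directions should be matched to the geometry of the problem. They observed that on the simplex the dimension factor drops from $n$ to a power of $\ln n$ when the $l_1$ Lipschitz constant is replaced by the Euclidean one. Their Remark 3 discusses the use of more than two values of one realization. We determine the total cost at high accuracy for all sets, all norms and all ways of distributing the calls among realizations.

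Let $\mathcal B$ be the unit ball of the norm, $R$ the diameter of $Q$ in that norm, and $L=1+\log_2 n$. Put

$$V=\max_{1\le k\le n}\ \sup_{P:\,\mathbb R^n\to\mathbb R^k\ \text{linear, onto}}\ \sqrt k\left(\frac{\operatorname{vol}PQ}{\operatorname{vol}P\mathcal B}\right)^{1/k}.$$

Let $N(\varepsilon)$ be the least number of exact values that guarantees expected error $\varepsilon$. We prove that there are absolute constants $c,C>0$ such that

$$\frac{c}{L^3}\,\frac{M^2V^2}{\varepsilon^2}\ \le\ N(\varepsilon)\ \le\ CL^{11}\,\frac{M^2V^2}{\varepsilon^2}\qquad\text{for }0<\varepsilon\le n^{-C}MR.\tag{1}$$

The closest earlier results concern $l_p$ geometries. Duchi, Jordan, Wainwright and Wibisono [2] and Shamir [3] treated the Euclidean and $l_1$ settings, and [2] also allows several values per realization. Akhavan, Chzhen, Pontil and Tsybakov [4] gave two-point upper bounds for all $l_q$ norms. Janz, El-Mhamdi and Akhavan [5] gave lower bounds on $l_p$ balls, which do not meet the upper bounds for all $p,q$. For deterministic objectives and arbitrary norms, Dorn et al. [6] derived lower bounds from Euclidean balls inside linear images of $Q$, with a gap to the known upper bounds. The ratios in the definition of $V$ are the volume ratio numbers of Banach space theory [7, 8].

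Section 2 describes the oracle and lists the known results we need. Section 3 contains the main geometric step: if $V$ is small, a few directional derivatives remove a definite part of the gradient noise that matters on $Q$. Section 4 repeats this step to estimate a mean gradient. Section 5 shows that one such estimate suffices for a nonsmooth convex problem, up to lower-order costs. Section 6 proves the lower bounds, and Section 7 evaluates $V$ for the simplex and for $l_p$ balls.

## 2. The stochastic optimization problem, the oracle, and known results on convex bodies

Consider the problem

$$f(x)=\mathbb E_\eta f(x;\eta)\to\min_{x\in Q},\tag{2}$$

with optimal value $f_*$, under the following **conditions**:

1. $Q\subset\mathbb R^n$, $n\ge2$, is compact and convex and has nonempty interior;
2. $f(\cdot\,;\eta)$ is convex on $\mathbb R^n$ for every $\eta$;
3. $|f(x;\eta)-f(y;\eta)|\le M\|x-y\|$ for all $x,y,\eta$.

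**Assumption 1.** *The oracle holds independent copies $\eta_1,\eta_2,\dots$ of $\eta$. A call specifies a point $x$ and an index $i$, and returns the exact value $f(x;\eta_i)$.*

A method knows $Q$, the norm and $M$. It may be randomized and fully adaptive, and it has a deterministic budget of calls. It outputs $\hat x\in Q$, and its error is $\mathbb Ef(\hat x)-f_*$. Computation is not charged. In the proofs we take $M=1$.

**Remark 1.** Our method calls the oracle only in an arbitrarily small neighbourhood of $Q$. The lower bounds allow calls anywhere.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\Pi_E$ for an orthogonal projection, and $Z$ for a standard Gaussian vector. The dual norm is $\|\cdot\|_*$ and its unit ball is $G$. Put $K=Q-Q$, and let $\|\cdot\|_K$ be the norm with unit ball $K$.

For a convex set $A$, let $h_A$ be its support function and $w(A)=\mathbb Eh_A(Z)$ its Gaussian width. If $A$ is $k$-dimensional, $\operatorname{vr}(A)$ is the radius of the $k$-dimensional Euclidean ball of the same volume. We use without comment that $\mathbb Eu(\Sigma^{1/2}Z)$ is nondecreasing in $\Sigma\succeq0$ for convex $u$.

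The number of realizations will be governed by

$$W=\max\{w(\Sigma^{1/2}Q):\ \Sigma=\mathbb Egg^T\text{ for a random vector }g\in G\}.$$

Both $V$ and $W$ are invariant under linear changes of coordinates. Taking $k=1$, taking $\Sigma$ of rank one, and using $|\Sigma^{1/2}x|\le\|x\|$ give, respectively,

$$V\ge R/2,\qquad W\ge R/\sqrt{2\pi},\qquad W\le\sqrt n\,R.\tag{3}$$

For a symmetric convex body $A\subset\mathbb R^n$ put

$$\mathcal M(A)=\{\mathbb E[X(Z)Z^T]:\ X:\mathbb R^n\to A\text{ measurable}\}.$$

This set of matrices is compact, convex and invariant under right multiplication by orthogonal matrices. It contains a positive multiple of $I$. By the definition of Gaussian width,

$$w(TA)=\max_{B\in\mathcal M(A)}\operatorname{tr}(TB).\tag{4}$$

We need the following known results.

**(A)** *Pisier's K-convexity estimate* [9]. If $B\in\mathcal M(A)$, then $\mathbb E\|BZ\|_A\le CL$.

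**(B)** *The low $M^*$-estimate* [10], see also [9]. For every $n\times n$ matrix $T$ and integer $m\ge1$ there is a subspace $F$ of codimension less than $m$ such that $|Tg|\le Cw(TG)/\sqrt m$ on $G\cap F$.

**(C)** *Volume and width* [9, 11]. A symmetric convex body $A\subset\mathbb R^k$ satisfies

$$c\sqrt k/\mathbb E\|Z\|_A\le\operatorname{vr}(A)\le Cw(A)/\sqrt k.$$

It has an invertible linear image $A'$ with $w(A')\le C\sqrt k\,\ln(k+1)\operatorname{vr}(A')$.

**(D)** *The Rogers–Shephard and Santaló inequalities* [11]. Every convex body $A$ satisfies $\operatorname{vr}(A-A)\le4\operatorname{vr}(A)$. It has an interior point $a$ with $\operatorname{vr}(A)\operatorname{vr}((A-a)^\circ)\le1$.

**(E)** *Minimization from exact values* [12]. A continuous convex function on $Q$ can be minimized to within $\delta\in(0,1)$ times its oscillation using $n^C\ln(2/\delta)$ of its values.

## 3. Choosing the directions of measurement by means of volumes

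If gradient noise has covariance $\Sigma$, its effect on optimization over $Q$ is measured by $w(\Sigma^{1/2}K)$. We look for a few linear measurements that reduce this quantity. By (B), it suffices to find a suitable matrix $T$ with small $w(TG)$. Both lemmas below hold in any system of coordinates.

**Lemma 1.** *Let $E$ be a subspace of dimension $r\ge1$ with $\mathbb E\|\Pi_EZ\|_K\le\beta$. There is a symmetric matrix $U$ such that*

$$0\preceq U\preceq\Pi_E,\qquad\operatorname{tr}U\ge r/2,\qquad w(UG)=\mathbb E\|UZ\|\le CL\beta V/\sqrt r.$$

**Proof.** Let $w_0>0$ be the minimum of $w(UG)$ under the first two constraints. By (4) and the minimax theorem, some $A\in\mathcal M(G)$ satisfies $\operatorname{tr}(UA)\ge w_0$ for all such $U$.

Diagonalize the quadratic form $\langle Ax,x\rangle$ on $E$. Take for $U$ the projection onto the eigenvectors with the $\lceil r/2\rceil$ smallest eigenvalues. The largest of these eigenvalues is then at least $w_0/r$. Hence $\langle Ax,x\rangle\ge(w_0/r)|x|^2$ on a subspace $F\subset E$ of dimension $k\ge r/2$.

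Put $P=\Pi_FA^T$. Then $|Px|\ge(w_0/r)|x|$ on $F$, so $P$ maps onto $F$. By (D) and (C),

$$4\operatorname{vr}(PQ)\ge\operatorname{vr}(PK)\ge\frac{w_0}r\operatorname{vr}(K\cap F)\ge\frac{cw_0\sqrt k}{r\beta}.$$

By (A), $w(P\mathcal B)=\mathbb E\|A\Pi_FZ\|_*\le\mathbb E\|AZ\|_*\le CL$. Thus $\operatorname{vr}(P\mathcal B)\le CL/\sqrt k$ by (C). The definition of $V$ now gives

$$V\ge\frac{cw_0k^{3/2}}{r\beta L}\ge\frac{cw_0\sqrt r}{\beta L}.\qquad\square$$

The Gaussian width is an inconvenient measure of progress, because many unrelated subspaces may each account for almost all of it. We use instead a Schatten quasi-norm with exponent slightly below one, which favours matrices spread over all these subspaces. Put $\alpha=L/(L+1)$ and

$$\Lambda(\Sigma)=\max_{B\in\mathcal M(K)}\|\Sigma^{1/2}B\|_{S_\alpha}.$$

By (4), the same maximum with exponent one equals $w(\Sigma^{1/2}K)$. Since $n^{1/L}\le2$,

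$$w(\Sigma^{1/2}K)\le\Lambda(\Sigma)\le2w(\Sigma^{1/2}K).\tag{5}$$

The next proof begins with a variant of Lewis's extremal argument [13].

**Lemma 2.** *For every $\Sigma\succ0$ there is an $n\times n$ matrix $T$ with $w(TG)\le CL^3V/\Lambda(\Sigma)$ and the following property. If $0\preceq\Sigma'\preceq\Sigma$ and $\operatorname{tr}(T\Sigma'T^T)\le1$, then*

$$\Lambda(\Sigma')\le e^{-1/(8L^2)}\Lambda(\Sigma).$$

**Proof.** Change coordinates by $x\mapsto\Sigma^{1/2}x$ and $g\mapsto\Sigma^{-1/2}g$. This reduces the claim to $\Sigma=I$. Write $\Lambda=\Lambda(I)$.

Let $B$ attain the maximum that defines $\Lambda$. By polar decomposition we may take $B\succeq0$. In fact $B\succ0$. Otherwise, with $\delta I\in\mathcal M(K)$, $\delta>0$, and small $t>0$, we would have

$$\operatorname{tr}((1-t)B+t\delta I)^\alpha\ge(1-t)^\alpha\Lambda^\alpha+(t\delta)^\alpha>\Lambda^\alpha.$$

The first-order optimality condition is $\operatorname{tr}(B^{\alpha-1}B')\le\Lambda^\alpha$ for all $B'\in\mathcal M(K)$. By orthogonal invariance, $\|B^{\alpha-1}B'\|_{S_1}\le\Lambda^\alpha$. Since $1/\alpha=1+1/L$, Hölder's inequality for Schatten classes gives

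$$\Lambda(\Sigma')\le\Lambda^\alpha\,\|\Sigma'^{1/2}B^{1-\alpha}\|_{S_L}.$$

We have $L\ge2$, $(1-\alpha)L=\alpha$ and $\Sigma'\preceq I$. The Araki–Lieb–Thirring inequality therefore yields

$$\|\Sigma'^{1/2}B^{1-\alpha}\|_{S_L}^L\le\operatorname{tr}(\Sigma'^{L/2}B^\alpha)\le\operatorname{tr}(\Sigma'B^\alpha).$$

Put $\rho=(B/\Lambda)^\alpha$, a matrix of trace one. We have shown that

$$\Lambda(\Sigma')\le\Lambda\,(\operatorname{tr}\rho\Sigma')^{1/L}.\tag{6}$$

Let $\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of $\rho$. As $\sum_{r\le n}1/r\le L$, some $r$ satisfies $\rho_r\ge1/(rL)$. Let $E$ be the span of the first $r$ eigenvectors. The eigenvalues of $B$ on $E$ are at least

$$\Lambda(rL)^{-1-1/L}\ge\Lambda/(4rL).$$

By (A), it follows that $\mathbb E\|\Pi_EZ\|_K\le CL^2r/\Lambda$. Take $U$ from Lemma 1 and put $T=\sqrt{8/r}\,U$. Then $w(TG)\le CL^3V/\Lambda$.

Finally, $\operatorname{tr}U^2\ge r/4$, while $\operatorname{tr}(U^2\Sigma')\le r/8$ by hypothesis. Since $\rho\succeq U^2/(rL)$,

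$$1-\operatorname{tr}\rho\Sigma'=\operatorname{tr}\rho(I-\Sigma')\ge\frac{\operatorname{tr}U^2(I-\Sigma')}{rL}\ge\frac1{8L}.$$

Substitution in (6) completes the proof. □

## 4. A multilevel method for estimating the mean gradient from directional derivatives

In this section we can draw independent copies of a random vector $g\in G$ with unknown distribution. A *measurement* is the value of a linear functional at one copy. All functionals applied to a copy are chosen before it is drawn. We want to estimate $\mathbb Eg$ to accuracy $\varepsilon\le R$ in the norm $h_K$. Put $s=R/\varepsilon$.

Here and in Section 5 we use coordinates, given by John's theorem, in which $G$ contains the unit Euclidean ball and lies in the ball of radius $\sqrt n$. In particular, $|x|\le\|x\|$.

**A finite family of decoders.** The map $T\mapsto w(TG)$ is a norm on $n\times n$ matrices. Up to absolute constants it dominates both $\max_{g\in G}|Tg|$ and $\|T\|_{S_2}$. Take an $n^{-1/2}$-net of its unit ball with at most $(3\sqrt n)^{n^2}$ points.

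For each net point and each $m\le n$, fix a subspace $F$ as in (B). Let $\phi(g)$ be the point of $G\cap(g+F)$ of least Euclidean norm. This *decoder* is computed from fewer than $m$ measurements, and $g-\phi(g)\in2G\cap F$.

For any $T\ne0$ and $m\le n$, use the net point nearest to $T/w(TG)$. Its decoder satisfies

$$\max_{g\in G}|T(g-\phi(g))|^2+\frac2n\|T\|_{S_2}^2\le\frac{Cw(TG)^2}m.\tag{7}$$

Let $\mathcal D$ consist of all these decoders and the identity map. Then $\ln|\mathcal D|\le n^C$.

**Selecting decoders on a pilot sample.** Observe $n^C\ln(2s)$ copies of $g$ completely, and denote the average over them by $\hat{\mathbb E}$. Given decoders $\phi_1,\dots,\phi_t$, stack their values into a vector $\Phi_t(g)\in\mathbb R^{nt}$. For $H\in\mathbb R^{n\times nt}$ consider

$$\hat{\mathbb E}(g-H\Phi_t)(g-H\Phi_t)^T+\frac1n(I+HH^T).\tag{8}$$

Completing the square shows that the ridge regression coefficient $H_t$ minimizes (8) in the semidefinite order. Call the minimum $\Sigma_t$. Put $\psi_t=H_t\Phi_t$ and $\Lambda_t=\Lambda(\Sigma_t)$. Initially $\psi_0=0$ and $\Sigma_0=\hat{\mathbb E}gg^T+I/n$.

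When a decoder is added, we may either ignore it or use it alone. Hence

$$\Sigma_{t+1}\preceq\Sigma_t,\qquad\Sigma_{t+1}\preceq\hat{\mathbb E}(g-\phi_{t+1})(g-\phi_{t+1})^T+\frac2nI.\tag{9}$$

At step $t$ put $m_t=\lceil C_0L^6V^2/\Lambda_t^2\rceil$, where $C_0\ge1$ is a large absolute constant.

- If $m_t\le n$, apply Lemma 2 to $\Sigma_t$. Let $\phi_{t+1}$ be the decoder (7) for the resulting $T$ and $m=m_t$. By (7) and (9), $\operatorname{tr}(T\Sigma_{t+1}T^T)\le1$. Thus $\Lambda_{t+1}\le e^{-1/(8L^2)}\Lambda_t$.
- If $m_t>n$, stop, and put $t_*=t$ and $\psi_{t_*+1}(g)=g$.

The matrix $\Sigma_0/2$ is the second moment of a distribution on $G$. By (5) and (3),

$$\Lambda_0\le6W\le12\sqrt n\,V.$$

The process continues only while $\Lambda_t\ge V/\sqrt n$, so $t_*\le CL^3$.

Step $t$ requires at most $m_t-1\le C_0L^6V^2/\Lambda_t^2$ new measurements. This also holds for the last step. Summing a geometric progression, we find that $\psi_0(g),\dots,\psi_{t+1}(g)$ can all be computed from at most

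$$CL^8V^2/\Lambda_t^2\tag{10}$$

measurements.

**Passing to the true distribution.** Apply Hoeffding's inequality to every entry of $\phi(g)\phi'(g)^T$, for all $\phi,\phi'\in\mathcal D$. Choose the exponent in the pilot size large enough. Then, with probability at least $1-1/s$, every stacked vector $\Psi=(g,\phi_1,\dots,\phi_t)$ with $t\le CL^3$ satisfies

$$\mathbb E\Psi\Psi^T\preceq\hat{\mathbb E}\Psi\Psi^T+I/n.$$

Condition on such a pilot sample. Multiply by $[I,-H_t]$ on the left and by its transpose on the right. This gives the first of the bounds

$$\mathbb E(g-\psi_t)(g-\psi_t)^T\preceq\Sigma_t,\qquad(g-\psi_t)(g-\psi_t)^T\preceq n^2(t+1)\Sigma_t\qquad(t\le t_*).\tag{11}$$

The second follows from $|\Psi|^2\le n(t+1)$ and $I+H_tH_t^T\preceq n\Sigma_t$.

**The estimator.** We use the multilevel Monte Carlo principle [14]. Put $t_0=0$. Let $t_{i+1}$ be the first $t\le t_*$ with $\Lambda_t\le\Lambda_{t_i}/2$. If there is none, put $t_{i+1}=t_*+1$ and end the list. There are at most $CL$ levels, and

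$$g=\sum_id_i(g),\qquad d_i=\psi_{t_{i+1}}-\psi_{t_i}.$$

Since $\Lambda_{t_{i+1}-1}>\Lambda_{t_i}/2$, by (10) one value of $d_i$ costs at most $\min\{n,\,CL^8V^2/\Lambda_{t_i}^2\}$ measurements. Estimate $\mathbb Ed_i$ by its average $\bar d_i$ over

$$N_i=\left\lceil CL^2\Lambda_{t_i}^2/\varepsilon^2+n^C\right\rceil$$

fresh copies.

By (11), the vector $Y=\Sigma_{t_i}^{-1/2}d_i$ satisfies $\mathbb EYY^T\preceq4I$ and $|Y|^2\le Cn^2L^3$. The expected operator norm of its empirical second moment is therefore at most $4+Cn^2L^3/\sqrt{N_i}\le5$. Let $\Gamma_i$ be the empirical second moment of $d_i$. Symmetrization, replacement of the signs by Gaussian variables, and (5) give

$$\mathbb Eh_K(\bar d_i-\mathbb Ed_i)\le\frac C{\sqrt{N_i}}\,\mathbb Ew(\Gamma_i^{1/2}K)\le\frac{C\Lambda_{t_i}}{\sqrt{N_i}}.\tag{12}$$

The output $\hat g$ is a point of $G$ nearest to $\sum_i\bar d_i$ in the norm $h_K$.

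**Theorem 1.** *For every distribution on $G$ and every $0<\varepsilon\le R$, this procedure gives $\mathbb Eh_K(\hat g-\mathbb Eg)\le3\varepsilon$. It uses at most*

$$CL^{11}V^2/\varepsilon^2+n^C\ln(2s)\ \text{ measurements and }\ CL^2W^2/\varepsilon^2+n^C\ln(2s)\ \text{ copies}.$$

**Proof.** With a large enough constant in $N_i$, the bounds (12) sum to at most $\varepsilon/2$. Projection onto $G$ at most doubles the error. An unsuccessful pilot sample has probability at most $1/s$, and the error is always at most $2R$.

Each of the $CL$ levels uses at most $CL^{10}V^2/\varepsilon^2+n^C$ measurements. The count of copies follows from $\sum_i\Lambda_{t_i}^2\le2\Lambda_0^2\le72W^2$. □

## 5. Transferring the results of Section 4 to gradient-free methods

Applying Theorem 1 at every step of a gradient method would multiply its cost by the number of steps. We apply it only once.

The reduction combines three known ideas. These are accuracy certificates [15], the correction of an empirical objective by an accurate gradient [16], and the concentration of a nonnegative Bregman remainder, which Carmon, Livni and Yehudayoff [17] used for empirical risk minimization. Assume $s=R/\varepsilon\ge n^C$.

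**Derivatives from values.** Fix $0<\mu\le\varepsilon$. Let $u$ be uniform on $\mathcal B$, and put

$$\omega=(\eta,u),\qquad f^\mu(x;\omega)=f(x+\mu u;\eta),\qquad f^\mu(x)=\mathbb Ef^\mu(x;\omega).$$

Then $f\le f^\mu\le f+\varepsilon$. At a point $x$ chosen independently of $\omega$, the gradient $\nabla f^\mu(x;\omega)\in G$ exists almost surely and has mean $\nabla f^\mu(x)$.

Shifting the uniform distribution on the unit ball of a norm by a vector $v$ changes it by at most $n\|v\|$ in total variation. Together with convexity, this gives, for $h>0$,

$$\mathbb E\left|\frac{f^\mu(x+ha;\omega)-f^\mu(x;\omega)}h-\langle\nabla f^\mu(x;\omega),a\rangle\right|\le\langle\nabla f^\mu(x+ha)-\nabla f^\mu(x),a\rangle\le\frac{2nh\|a\|^2}\mu.\tag{13}$$

So $m+1$ calls give $m$ directional derivatives. Their expected error tends to zero as $h\to0$, uniformly over the class of problems. We choose $h$ last.

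**Stage 1: a rough certificate.** Put $J=\lceil\sqrt s\rceil$. Run $J$ steps of Euclidean projected gradient descent on $Q$ with step size $R/\sqrt{nJ}$. At the iterate $y_j$, average $J^2$ fresh finite-difference gradients, and let the search vector $g_j$ be the Euclidean projection of this average onto $G$. The usual regret bound is

$$\frac1J\sum_j\langle g_j,y_j-x\rangle\le R\sqrt{n/J}\qquad(x\in Q).$$

The left side depends only on the average of the vectors $(g_j,\langle g_j,y_j\rangle)\in\mathbb R^{n+1}$. By Carathéodory's theorem, the same average is obtained with probability weights $\pi_j$ of which at most $n+2$ are nonzero.

For small $h$ we have $\mathbb E\max_j|g_j-\nabla f^\mu(y_j)|\le2\sqrt{n/J}$. Consequently the nonnegative quantity

$$\Delta=\max_{x\in Q}\sum_j\pi_j\langle\nabla f^\mu(y_j),y_j-x\rangle$$

satisfies $\mathbb E\Delta\le3R\sqrt n\,s^{-1/4}$. This stage uses $Cns^{3/2}$ calls.

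Condition on its outcome, and define

$$\theta=\sum_j\pi_j\nabla f^\mu(y_j),$$

$$D(x;\omega)=f^\mu(x;\omega)-\sum_j\pi_j\big[f^\mu(y_j;\omega)+\langle\nabla f^\mu(y_j;\omega),x-y_j\rangle\big].$$

On $Q$ the function $D(\cdot\,;\omega)$ is 2-Lipschitz and takes values in $[0,2R]$. Let $D(x)$ be its mean, and let $f_*^\mu=\min_Qf^\mu$. Then

$$f^\mu(x)=\text{const}+\langle\theta,x\rangle+D(x),\qquad D(x)\le f^\mu(x)-f^\mu_*+\Delta.\tag{14}$$

**Stage 2: the linear term.** Draw $j\sim\pi$, a fresh $\omega$, and an independent $\zeta$ uniform on $G$. The vector $g=\frac12(\nabla f^\mu(y_j;\omega)+\zeta)$ lies in $G$ and has mean $\theta/2$. Apply Theorem 1 to it and double the output.

The vector $\zeta$ absorbs the finite-difference error. Indeed, the procedure asks for a projection $\Pi g$, where $\Pi$ is fixed before the draw. From finite differences we obtain $\frac12\Pi(\nabla f^\mu(y_j;\omega)+e+\zeta)$, where the error $e$ does not depend on $\zeta$. Given $j$ and $\omega$, the laws of $e+\zeta$ and $\zeta$ differ by at most $n\|e\|_*$ in total variation.

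By (13), for small $h$ the whole stage can be coupled with the exact procedure except with probability $1/s$. We obtain $\hat\theta\in2G$ with

$$\mathbb Eh_K(\hat\theta-\theta)\le C\varepsilon,\tag{15}$$

at a cost of at most two calls per measurement.

**Stage 3: the remainder.** Put $\kappa=n^{-1/2}s^{-3/4}\le1/2$. Draw $J_1=\lceil ns\ln(3s)/\kappa\rceil$ fresh realizations $\omega_i$. Compute $J_1^{-1}\sum_{i,j}\pi_j\nabla f^\mu(y_j;\omega_i)$ by finite differences and project the result onto $G$. Call it $\bar\theta$, and let $e'$ be its error. For small $h$, $\mathbb Eh_K(e')\le\varepsilon$.

Using (E), find an $\varepsilon$-minimizer $\hat x$ over $Q$ of

$$\hat f(x)=\frac1{J_1}\sum_if^\mu(x;\omega_i)+\langle\hat\theta-\bar\theta,x\rangle.$$

This function is convex and 4-Lipschitz, and one of its values costs $J_1$ calls. The stage therefore uses at most $n^Cs^{7/4}\ln^2s$ calls.

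**Theorem 2.** *Suppose conditions 1–3 and Assumption 1 hold, and $0<\varepsilon\le n^{-C}MR$. There is a method with error at most $\varepsilon$ that uses at most*

$$CL^{11}\frac{M^2V^2}{\varepsilon^2}\ \text{ calls and }\ CL^2\frac{M^2W^2}{\varepsilon^2}\ \text{ realizations}.$$

**Proof.** Let $\hat D$ be the average of the functions $D(\cdot\,;\omega_i)$. The variance of $D(x;\omega)$ is at most $2RD(x)$. Apply Bernstein's inequality on an $\varepsilon$-net of $Q$ with at most $(3s)^n$ points, and then use the Lipschitz property. With probability at least $1-1/s$, for all $x\in Q$,

$$|\hat D(x)-D(x)|\le\kappa D(x)+\frac{CRn\ln(3s)}{\kappa J_1}+C\varepsilon\le\kappa D(x)+C\varepsilon.$$

Up to an additive constant, $\hat f-f^\mu$ equals $\langle\hat\theta-\theta-e',\cdot\rangle+\hat D-D$. Compare $\hat x$ with a minimizer of $f^\mu$ and use (14). On the above event,

$$f^\mu(\hat x)-f_*^\mu\le C\varepsilon+h_K(\hat\theta-\theta-e')+\kappa\big(f^\mu(\hat x)-f_*^\mu+2\Delta\big).$$

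Outside it the error is at most $R$. Since $\kappa\le1/2$ and $\kappa\,\mathbb E\Delta\le3\varepsilon$, (15) gives $\mathbb Ef(\hat x)-f_*\le C\varepsilon$.

Apart from the leading terms of Theorem 1, all costs sum to at most $n^Cs^{7/4}\ln^2s$. This is at most $s^2$ once $s$ exceeds a large enough power of $n$. By (3), $s^2$ is absorbed by both claimed bounds. It remains to divide $\varepsilon$ by a constant. □

## 6. Lower bounds for arbitrary gradient-free methods

Fix a budget $N\ge Cn^3$ and a linear map $P$ onto $\mathbb R^k$. Put $v=(\operatorname{vol}PQ/\operatorname{vol}P\mathcal B)^{1/k}$. By (C), after composing $P$ with an invertible map we may assume that

$$\operatorname{vr}(P\mathcal B)=1,\qquad\operatorname{vr}(PQ)=v,\qquad\mathbb E\|P^TZ\|_*=w(P\mathcal B)\le CL\sqrt k.$$

**The noise.** For a large absolute constant $C_1$ put

$$a=C_1L^{3/2}\sqrt k,\qquad\Omega=\{z\in\mathbb R^k:\ |z|\le C_1\sqrt k,\ \|P^Tz\|_*\le a\}.$$

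Gaussian concentration gives $\mathbb P(Z\notin\Omega)\le1/(20k)$. Let $\nu$ be the law of $Z$ conditioned on $\Omega$. It is symmetric, and its covariance satisfies $\Gamma\succeq(1-\sqrt{3/20})I\succeq I/2$.

Put $\tau^2=k/N$, and let $\Theta$ be the centred Euclidean ball of radius $\tau\sqrt k$. Since $N\ge Cn^3$, we have $|\langle\theta,z\rangle|\le1/2$ on $\Theta\times\Omega$. So

$$\nu_\theta(dz)=(1+\langle\theta,z\rangle)\,\nu(dz)$$

is a probability measure with mean $\Gamma\theta\in\Omega$.

**The objective.** The body $A=\Gamma PQ$ has $\operatorname{vr}(A)\ge v/2$. By Brenier's theorem [18], there is a continuous convex function $\varphi$ on $\Theta$ whose gradient carries the uniform distribution on $\Theta$ to the uniform distribution on $A$. Put

$$\varphi^*(y)=\max_{\theta\in\Theta}\{\langle\theta,y\rangle-\varphi(\theta)\},\qquad f(x;z)=\frac{\varphi^*(\Gamma Px)-\langle z,Px\rangle}{2a},\qquad z\sim\nu_\theta.$$

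Each of the two terms in the numerator is convex and $a$-Lipschitz. Thus conditions 2 and 3 hold with $M=1$.

For almost every $\theta$, the mean objective is minimized where $\Gamma Px=\nabla\varphi(\theta)$. The error at a point with $\Gamma Px=y$ is therefore $u_y(\theta)/(2a)$, where

$$u_y(\theta)=\varphi^*(y)+\varphi(\theta)-\langle\theta,y\rangle\ge0.$$

**One point is good for few parameters.** We use a standard type of estimate for sections of solutions of the Monge–Ampère equation. Suppose the convex set $S=\{\theta\in\Theta:u_y(\theta)\le t\}$ has positive volume, and take its point $\theta_0$ from (D).

Let $\theta',\theta''\in S$, and let $\theta=(\theta_0+\theta')/2$ be a point of differentiability of $\varphi$. Then $\theta+(\theta''-\theta_0)/2\in S$. Convexity gives $\langle\nabla u_y(\theta),\theta''-\theta_0\rangle\le2t$. Hence $\nabla\varphi$ maps almost all of $(\theta_0+S)/2$ into $y+2t(S-\theta_0)^\circ$.

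By the transport property and (D),

$$\frac{\operatorname{vr}(S)}{2\operatorname{vr}(\Theta)}\le\frac{2t}{\operatorname{vr}(S)\operatorname{vr}(A)},\qquad\text{and so}\qquad\frac{\operatorname{vol}S}{\operatorname{vol}\Theta}\le\left(\frac{8t}{\tau\sqrt k\,v}\right)^{k/2}.$$

Give $\theta$ the prior $N(0,\tau^2I)$ conditioned on $\Theta$. Its density varies by a factor of at most $e^{k/2}$. For $t=c\tau\sqrt k\,v$ with small $c$, every set $S$ therefore has prior probability at most $e^{-8k}$.

**Theorem 3.** *Suppose $0<\varepsilon\le n^{-C}MR$. A method that uses the oracle of Assumption 1 and has error at most $\varepsilon$ on all problems satisfying conditions 1–3 needs at least*

$$\frac c{L^3}\frac{M^2V^2}{\varepsilon^2}\ \text{ calls and at least }\ \frac c{L^2}\frac{M^2W^2}{\varepsilon^2}\ \text{ realizations}.$$

**Proof.** We bound errors averaged over a prior, so we may fix the method's randomness. Number the realizations in order of first use.

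In the problem above, a call reveals one linear functional of one vector $z_i$. Let $\mathcal T$ be the transcript of $N$ calls, and $\mathcal L(\theta)$ its likelihood ratio relative to $\theta=0$. Appendix 1 shows that $\mathbb E_\theta|\nabla\ln\mathcal L|^2\le6N$.

A Gaussian measure of variance $\tau^2$ conditioned on a convex set satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(u)\le\frac{\tau^2}2\int|\nabla u|^2/u$; see [18]. As in [19], apply it to $\mathcal L$ and average over transcripts. This bounds the mutual information:

$$I(\theta;\mathcal T)\le3N\tau^2=3k.$$

By Fano's inequality, $\theta$ lies in the set $S$ of the output point with probability at most $(3k+\ln2)/(8k)\le1/2$. The expected error is thus at least

$$\frac t{4a}=\frac{c\sqrt k\,v}{L^{3/2}\sqrt N}.$$

Take the supremum over $P$. For small enough $c$, the error exceeds $\varepsilon$ when $N=\lfloor cV^2/(L^3\varepsilon^2)\rfloor$. This $N$ is at least $Cn^3$ by (3) and the assumption on $\varepsilon$. The first bound follows.

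The second bound is the usual argument with unobserved signs. Suppose at most $N'$ realizations are used, where $N'\ge n^2$. By Carathéodory's theorem, a matrix attaining $W$ has the form $\sum_{j\le n^2}\lambda_jv_jv_j^T$ with $v_j\in G$ and probability weights $\lambda_j$.

Put $m_0=C_2LN'$ with $C_2$ large. Form a list $u_1,\dots,u_m$ containing $\lceil\lambda_jm_0\rceil$ copies of $v_j$, so that $m\le2m_0$. Draw hidden independent signs $\sigma_i$. Let a realization be $-\sigma_i\langle u_i,x\rangle$ with $i$ uniform.

Even if each realization reveals $(i,\sigma_i)$, the expected error is at least

$$\frac1m\Big[\mathbb Eh_Q\Big(\sum_{i\le m}\sigma_iu_i\Big)-\mathbb Eh_Q\Big(\sum_{i\text{ seen}}\sigma_iu_i\Big)\Big].$$

The second expectation is at most $\sqrt{\pi N'/2}\,W$, by comparison with Gaussian variables. In the first, group the copies of each $v_j$. The inequalities of Jensen and Khintchine and the contraction principle bound it below by

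$$c\sqrt{m_0}\ \mathbb Eh_Q\Big(\sum_j\sigma_j\sqrt{\lambda_j}\,v_j\Big)\ge\frac{c\sqrt{m_0}\,W}{\mathbb E\max_{j\le n^2}|Z_j|}\ge c\sqrt{C_2N'}\,W.$$

For large $C_2$ the error is at least $cW/(L\sqrt{N'})$. Take $N'=\lfloor cW^2/(L^2\varepsilon^2)\rfloor$, which is at least $n^2$ by (3). □

Theorems 2 and 3 together prove (1).

## 7. The estimates on the simplex and on $l_p$ balls

Write the simplex as $Q=\{x\in\mathbb R^n:x\ge0,\ \sum_ix_i\le1\}$. For an arbitrary norm define

$$\chi=\max_{\varnothing\ne S\subset\{1,\dots,n\}}\ \frac1{\sqrt{|S|}}\ \min_{\sigma_i=\pm1}\Big\|\sum_{i\in S}\sigma_ie_i\Big\|.$$

The link between volumes and discrepancy in general norms is studied in [20]. We use the rounding argument of [21] and the random walk of [22].

**Theorem 4.** *On the simplex, $c\chi/L\le V\le C\sqrt L\,\chi$. Hence, under the assumptions of Theorem 2, $N(\varepsilon)$ equals $M^2\chi^2/\varepsilon^2$ up to powers of $L$.*

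**Proof.** *Upper bound.* Normalize $P$ so that the smallest ellipsoid containing the points $\pm Pe_i$ is the unit ball of $\mathbb R^k$. Then $w(\operatorname{conv}\{\pm Pe_i\})\le C\sqrt L$, so $\operatorname{vr}(PQ)\le C\sqrt{L/k}$ by (C).

John's decomposition and the Cauchy–Binet formula give a set $S$ of $k$ columns of $P$ whose squared determinant is at least $k!/k^k$. Hence $\operatorname{vr}(P\mathcal B)\ge c\operatorname{vr}(\mathcal B\cap\mathbb R^S)$.

A dyadic point of $\mathbb R^S$ can be rounded to $\mathbb Z^S$ one binary digit at a time, starting from the last. With the best signs, removing digit $j$ moves the point by at most $2^{-j}\chi\sqrt k$. So the integer translates of $\chi\sqrt k\,(\mathcal B\cap\mathbb R^S)$ cover $\mathbb R^S$, and this body has volume at least one. It follows that $\operatorname{vr}(P\mathcal B)\ge c/\chi$, and $V\le C\sqrt L\,\chi$.

*Lower bound.* Let $|S|=r$. Since $K$ contains the $l_1$ ball, Lemma 1 applies to $E=\mathbb R^S$ with $\beta=r$. Its matrix $U$ has at least $r/3$ eigenvalues that are at least $1/4$. Their eigenvectors span a subspace $F\subset\mathbb R^S$ with $\mathbb E\|\Pi_FZ\|\le CLV\sqrt r$.

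From any point of $(-1,1)^S$, run a Brownian motion with increments in $F$. When a coordinate reaches $\pm1$, freeze it by passing to the corresponding subspace of $F$. Stop when at least $r/6$ coordinates are frozen.

Until then the available dimension is at least $r/6$, and the squared Euclidean norm never exceeds $r$. The expected duration is thus at most 6. With probability at least $3/4$ the walk stops by time 24.

Let $\Pi_t$ be the projection onto the current subspace, taken to be zero after stopping, and let $B_t$ be the driving Brownian motion. The displacement $\int\Pi_t\,dB_t$ is the average of the two processes $\int(\Pi_t\pm(\Pi_F-\Pi_t))\,dB_t$. Each of them is a Brownian motion in $F$. So the expected norm of the displacement at time 24 is at most $CLV\sqrt r$.

By Markov's inequality, some displacement of norm at most $CLV\sqrt r$ freezes at least a sixth of the coordinates. Start from zero and repeat this on the unfrozen coordinates. The norms sum geometrically, and we obtain signs with $\|\sum_{i\in S}\sigma_ie_i\|\le CLV\sqrt r$. □

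For the $l_1$ norm $\chi=\sqrt n$, and for the Euclidean norm $\chi=1$. These are the two regimes found in [1]. For the Kolmogorov norm $\max_j|x_1+\dots+x_j|$, alternating signs give $\chi=1$, although the Euclidean Lipschitz constant can be as large as $M\sqrt n$.

Now let $Q$ be the unit $l_p$ ball and let the norm be $l_q$, with $1\le p,q\le\infty$. Put $\gamma=(1/2+1/q-1/p)_+$. Then

$$cn^\gamma\le V\le CLn^\gamma.$$

For the lower bound take $P=I$, or take one coordinate. For $p\ge q$ the upper bound follows from $Q\subset n^{1/q-1/p}\mathcal B$. For $p<q$ and $k\le L$ it follows from $Q\subset\mathcal B$.

For $p<q$ and $k>L$, keep the $j=\lceil k/L\rceil$ largest coordinates of a point and round them to multiples of $n^{-2}$. This covers $Q$ by $n^{Cj}\le C^k$ translates of $2j^{1/q-1/p}\mathcal B$. The $k$-th root of the volume ratio is therefore at most $C(k/L)^{1/q-1/p}$, which gives the claim.

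Table 1 lists the coefficient of $M^2/\varepsilon^2$, with logarithms omitted.

**Table 1**

| Set and norm | Two-point upper bound of [4] | Minimax number of calls under Assumption 1, $\varepsilon\le n^{-C}MR$ |
|---|---|---|
| $l_p$ ball, $l_q$ norm, $q\le2$ | $n^{1+2/q-2/p}$ | $n^{1+2/q-2/p}$ |
| $l_p$ ball, $l_q$ norm, $q>2$ | $n^{2-2/p}$ | $n^{(1+2/q-2/p)_+}$ |
| Euclidean ball, $l_\infty$ norm | $n$ | $1$ |
| Any norm, $Q=\mathcal B$ | not covered | $n$ |
| Simplex, any norm | not covered | $\chi^2$ |

**Remark 2.** For $q\le2$ the table supports Remark 3 of [1]. At high accuracy, no way of reusing realizations improves the total cost of two-point methods by more than logarithmic factors. For $q>2$ our method improves the bound of [4] by a factor of up to $n$. The bound of [4], however, holds at every accuracy and needs only two calls per realization.

## 8. Conclusion

When realizations can be reused and the relative accuracy is polynomially small in $n$, one volumetric quantity determines the cost of gradient-free stochastic convex optimization, up to logarithms. This holds on every convex body and in every norm. A linear image of $Q$ of large relative volume yields a hard problem. If there is no such image, the gradient noise that matters can be removed gradually by a few directional derivatives per realization.

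The resulting answer to the question of [1] about the choice of directions is that they can be learned. They are fitted on a pilot sample to the set, the norm and the distribution of the gradients. The number of directions varies from one level of the estimator to the next.

The results have four restrictions. The oracle is exact, and we have not determined the admissible level of the additional noise considered in [1]. The exponent in the condition $\varepsilon\le n^{-C}MR$ is large and has not been optimized. The two sides of (1) differ by a factor of order $L^{14}$. Finally, the bounds concern oracle calls only, and we do not claim that the method is computationally efficient.

## References

1. *Gasnikov A.V., Lagunovskaya A.A., Usmanova I.N., Fedorenko F.A.* Gradient-free proximal methods with inexact oracle for convex stochastic nonsmooth optimization problems on the simplex // Autom. Remote Control. 2016. V. 77. No. 11. P. 2018–2034.
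2. *Duchi J.C., Jordan M.I., Wainwright M.J., Wibisono A.* Optimal rates for zero-order convex optimization: the power of two function evaluations // IEEE Trans. Inform. Theory. 2015. V. 61. No. 5. P. 2788–2806.
3. *Shamir O.* An optimal algorithm for bandit and zero-order convex optimization with two-point feedback // J. Mach. Learn. Res. 2017. V. 18. arXiv:1507.08752
4. *Akhavan A., Chzhen E., Pontil M., Tsybakov A.B.* A gradient estimator via L1-randomization for online zero-order optimization with two point feedback // NeurIPS, 2022. arXiv:2205.13910
5. *Janz D., El-Mhamdi E.-M., Akhavan A.* High-probability zeroth-order online convex optimisation beyond Euclidean geometry // e-print, 2025. arXiv:2509.21484
6. *Dorn Y., Dvinskikh D., Loginov T., Osmanov O., Shestakov A., Tupitsa N., Gasnikov A.* Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems // e-print, 2026. arXiv:2610.00345
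7. *Milman V.D., Pisier G.* Gaussian processes and mixed volumes // Ann. Probab. 1987. V. 15.
8. *Pajor A., Tomczak-Jaegermann N.* Volume ratio and other s-numbers of operators related to local properties of Banach spaces // J. Funct. Anal. 1989. V. 87.
9. *Pisier G.* The volume of convex bodies and Banach space geometry. Cambridge University Press, 1989.
10. *Pajor A., Tomczak-Jaegermann N.* Subspaces of small codimension of finite-dimensional Banach spaces // Proc. Amer. Math. Soc. 1986. V. 97.
11. *Artstein-Avidan S., Giannopoulos A., Milman V.D.* Asymptotic geometric analysis, Part I. Amer. Math. Soc., 2015.
12. *Protasov V.Yu.* Algorithms for approximate calculation of the minimum of a convex function from its values // Math. Notes. 1996. V. 59.
13. *Lewis D.R.* Ellipsoids defined by Banach ideal norms // Mathematika. 1979. V. 26.
14. *Giles M.B.* Multilevel Monte Carlo methods // Acta Numerica. 2015. V. 24.
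15. *Nemirovski A., Onn S., Rothblum U.G.* Accuracy certificates for computational problems with convex structure // Math. Oper. Res. 2010. V. 35.
16. *Shamir O., Srebro N., Zhang T.* Communication-efficient distributed optimization using an approximate Newton-type method // ICML, 2014.
17. *Carmon D., Livni R., Yehudayoff A.* The sample complexity of ERMs in stochastic convex optimization // AISTATS, 2024.
18. *Villani C.* Topics in optimal transportation. Amer. Math. Soc., 2003.
19. *Aras E., Lee K.-Y., Pananjady A., Courtade T.A.* A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors // IEEE ISIT, 2019.
20. *Dadush D., Nikolov A., Talwar K., Tomczak-Jaegermann N.* Balancing vectors in any norm // FOCS, 2018.
21. *Lovász L., Spencer J., Vesztergombi K.* Discrepancy of set-systems and matrices // European J. Combin. 1986. V. 7.
22. *Lovett S., Meka R.* Constructive discrepancy minimization by walking on the edges // SIAM J. Comput. 2015. V. 44.

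## Appendix 1

**Lemma 3.** *In the notation of Section 6, let $z_1,\dots,z_N$ be independent with law $\nu_\theta$, $\theta\in\Theta$. Suppose a deterministic adaptive rule makes $N$ measurements, each a linear functional of one $z_i$. Then $\mathbb E_\theta|\nabla\ln\mathcal L(\theta)|^2\le6N$.*

**Proof.** The transcript confines each $z_i$ to an affine subspace. By induction on the measurements, the $z_i$ are conditionally independent given $\mathcal T$, and the conditional density of each is the normalized restriction of its density to its subspace.

Put $b_i=\mathbb E_0[z_i\mid\mathcal T]$. Then $\mathcal L(\theta)=\prod_i(1+\langle\theta,b_i\rangle)$, and

$$\nabla\ln\mathcal L=\sum_i\xi_i,\qquad\xi_i=\frac{b_i}{1+\langle\theta,b_i\rangle}=\mathbb E_\theta\left[\frac{z_i}{1+\langle\theta,z_i\rangle}\ \Big|\ \mathcal T\right].$$

The vectors $z_i/(1+\langle\theta,z_i\rangle)$ are independent and centred. They are also conditionally independent given $\mathcal T$. Hence $\mathbb E_\theta\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$.

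Fix $i$ and the values of all the other vectors. The rule now adaptively reveals a projection $\Pi z_i$ of some dimension $m\le k$, and $m$ is at most the number of measurements of $z_i$. Write $b=b_i$. Then

$$\mathbb E_\theta|\xi_i|^2=\mathbb E_\nu\frac{|b|^2}{1+\langle\theta,b\rangle}\le2\,\mathbb E_\nu|b|^2.$$

Run the same rule on an unconditioned Gaussian vector $Z$, extending the rule arbitrarily where necessary. The successive orthonormal coordinates that it reveals are conditionally standard normal, so $\mathbb E|\Pi Z|^2=\mathbb Em$. Given the observations $\mathcal O$, the remainder $Z^\perp=Z-\Pi Z$ is standard Gaussian in the complementary subspace.

Put $\delta=\mathbb P(Z\notin\Omega\mid\mathcal O)$. When $\delta<1$,

$$b=\Pi Z+\frac{\mathbb E[Z^\perp1_\Omega\mid\mathcal O]}{1-\delta},\qquad\big|\mathbb E[Z^\perp1_\Omega\mid\mathcal O]\big|^2\le\delta(1-\delta).$$

The last bound is Bessel's inequality. The two terms of $b$ are orthogonal, so

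$$\mathbb P(Z\in\Omega)\,\mathbb E_\nu|b|^2=\mathbb E[(1-\delta)|b|^2]\le\mathbb Em+\mathbb E\delta\le\mathbb P(Z\in\Omega)\,\mathbb E_\nu m+(k+1)\,\mathbb P(Z\notin\Omega).$$

Since $\mathbb P(Z\notin\Omega)\le1/(20k)$ and $\nu\le2\nu_\theta$, we get $\mathbb E_\nu|b|^2\le2\,\mathbb E_\theta m+1$. Average over the other vectors and sum over $i\le N$. The result is

$$\mathbb E_\theta|\nabla\ln\mathcal L|^2\le2(2N+N)=6N.\qquad\square$$
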